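# Myopic Lower Bounds for POMDPs with Lehmann-Ordered Sensors and Ordered Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the myopic policy is a lower bound for the optimal policy of a partially observed Markov decision process (POMDP) whose sensors are totally positive and ordered by Lehmann precision. A theorem of Krishnamurthy asserts this bound in controlled sensing for arbitrary rewards. We give a three-state counterexample, and then prove the bound for any number of states in two regimes.

The first regime requires totally positive transitions and a linear feasibility condition on the rewards. Suppose that $U$ sensors observe an uncontrolled chain and that the rewards are linear in the action, with a slope increasing in the state. Then the condition holds when $\rho\lambda\le 1/U$, where $\rho$ is the discount factor and $\lambda$ is a contraction coefficient of the chain. The constant $1/U$ is best possible.

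The second regime has two sensors and a reward difference with at most one sign change. For a static state the bound then holds at every discount factor. Under strictness conditions it persists on a neighbourhood of the identity transition matrix that does not depend on the discount factor. The static result fails for three sensors.

## 1. Introduction

This paper concerns POMDPs in which a larger action buys a better observation. One expects the optimal action to be at least the myopic one, because information has value in later periods. Such a bound removes actions from consideration, and it identifies the optimal action wherever the myopic action is the largest.

Myopic bounds go back to Lovejoy [11] and Rieder [14], and Krishnamurthy and Pareek [8] made the conditions on the transition matrices usable. When only the sensor is controlled, the classical sufficient condition is Blackwell dominance [14, 15]. That condition is demanding: among binary sensors on three or more states, the Blackwell-ordered pairs have measure zero. Lehmann precision [9] orders a set of pairs with nonempty interior, and it is known to rank sensors in one-period monotone decision problems [9, 13].

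The main theorem of Krishnamurthy [6] states that, under total positivity and a boundary condition, Lehmann precision can replace Blackwell dominance for any number of states. Its proof represents the value function on one segment through a vertex of the simplex, and applies that representation to posteriors that lie on different segments. The statement itself is false, as Theorem 3.5 shows. The later paper [7, Theorem 10] treats only two states, where Lehmann's order coincides with Blackwell's [4]. We know of no earlier valid theorem that derives the myopic bound from Lehmann precision for sensors that are not Blackwell ordered.

We prove two such theorems for totally positive sensors. Both necessarily restrict the rewards, so they correct the statement in [6] and do not contain it.

- Theorem 3.2 allows any number of states and actions, and also controlled transitions. It assumes totally positive transitions and a reward gap condition. It does without the boundary condition and the stochastic dominance of observations used in [6], and it also shows that the optimal policy is monotone. For rewards linear in the action it gives the threshold $\rho\lambda\le1/U$.
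- Theorem 3.4 treats two sensors, a reward difference with at most one sign change, and a static or slowly moving state. It places no restriction on the discount factor.

Theorem 3.5 shows that neither the constant $1/U$ nor the number of sensors in the static result can be increased.

Several ingredients have precedents. Jewitt [4] described Lehmann's order through pairs of states. Cheng and Kim [2] characterized the differentiable Lehmann-monotone functionals of finite experiments by local conditions, using paths of totally positive experiments. Our one-step comparison, Theorem 4.3, is a result of that kind. We prove it directly because value functions have kinks and observations may be continuous. Bounding the slope of the value function to obtain threshold policies is familiar from hidden Markov bandits [5, 10, 12], and linear shifts of the value function are used in [8]. Interchanging two observations is a classical bandit argument [1, 3].

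The obstacle in dynamic programming is that the functions respecting Lehmann's order are not closed under maxima; see Yang and Yang [16]. The main new steps are a class of functions that survives *ordered* maxima and Bayesian updating (Theorem 4.2), and a perturbation bound that is uniform in the discount factor (Theorem 4.4).

## 2. The Partially Observed Markov Decision Process

The states are $1,\dots,X$, the actions are $1,\dots,U$ with $U\ge2$, and the discount factor is $\rho\in[0,1)$. Action $u$ in state $i$ earns $r(i,u)$, and $r_u$ is the vector of these rewards. The state then moves according to $P(u)$, and the new state $j$ emits $y$ with probability $B_{jy}(u)$. The observation space is either $\{1,\dots,Y\}$ or an interval of $\mathbb R$. In the second case $B_{jy}(u)$ is a density and $\sum_y$ is an integral. Put $B_y(u)=\operatorname{diag}(B_{1y}(u),\dots,B_{Xy}(u))$.

Let $\Pi$ be the simplex of beliefs, with vertices $e_i$, and write $|a|=\sum_i a_i$ for $a\in\mathbb R_+^X$. We extend every function $W$ on $\Pi$ homogeneously, by $W(a)=|a|\,W(a/|a|)$ and $W(0)=0$. The expectation of $W$ at the posterior after one reading of sensor $u$ is then
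$$S_uW(a)=\sum_y W\big(B_y(u)a\big).$$
The operator $S_u$ is linear, preserves inequalities and fixes linear functions. Bellman's equation reads
$$V(\pi)=\max_u Q(\pi,u),\qquad Q(\pi,u)=r_u'\pi+\rho\,S_uV\big(P'(u)\pi\big).\tag{1}$$
Value iteration converges uniformly on $\Pi$ from any continuous initial function, and $V$ is continuous and convex.

Let $\mu^*(\pi)$ be the largest maximizer of $Q(\pi,u)$, and let $\underline\mu(\pi)$ be the largest maximizer of $r_u'\pi$. We seek conditions under which
$$Q(\pi,u)-r_u'\pi\ \text{ is increasing in }u\text{ for every }\pi\in\Pi.\tag{2}$$
Throughout, "increasing" is meant weakly. Property (2) implies the myopic bound
$$\mu^*(\pi)\ge\underline\mu(\pi)\quad\text{for every }\pi\in\Pi.\tag{3}$$

*Remark (controlled sensing).* We use this term for the case in which $P(u)=P$ does not depend on $u$. Adding one vector to all the $r_u$ then adds one linear function to all the $Q(\cdot,u)$, so it affects neither (2) nor (3).

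## 3. Main Structural Results

For $a,b\in\mathbb R^X_+$, write $a\le_r b$ if $a_ib_j\ge a_jb_i$ whenever $i<j$. This is the monotone likelihood ratio (MLR) order. A nonnegative kernel is TP2 if its $2\times2$ minors are nonnegative.

Let $F_i(t\mid u)$ be the distribution function of sensor $u$ in state $i$. For a finite alphabet we interpolate it linearly, which amounts to spreading symbol $y$ uniformly over $[y-1,y)$. If $B(u)$ is TP2, the plane curve $t\mapsto(F_i,F_{i+1})$ has increasing slope. It is therefore the graph of a continuous convex increasing function $\psi_i^u$ on $[0,1)$, followed by a possibly trivial vertical segment above $1$. Set $\psi_i^u(1)=1$. Then $0\le\psi^u_i(p)\le p$.

**Definition 3.1 (Lehmann precision).** For TP2 sensors, write $B(u+1)\ge_L B(u)$ if $\psi_i^{u+1}\le\psi_i^u$ for all $i<X$. The order is *strict* if all these inequalities are strict on $(0,1)$.

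We use the following assumptions.

- **(A1)** Each $r_u$ is an increasing vector.
- **(A2)** Each $P(u)$ is TP2.
- **(A3)** Each $B(u)$ is TP2.
- **(A4)** $P'(u)\pi\le_r P'(u+1)\pi$ for all $\pi$ and all $u<U$.
- **(A5)** [Lehmann precision] $B(u+1)\ge_L B(u)$ for all $u<U$.
- **(A6)** [Reward gap] There are $\ell,h\in\mathbb R^X$ such that the following vectors are increasing, the first two for all $u$ and the third for $u<U$:
$$r_u+\rho P(u)\ell-\ell,\qquad h-r_u-\rho P(u)h,\qquad r_{u+1}-r_u+\rho P(u+1)\ell-\rho P(u)h.$$

**Theorem 3.2 (Myopic bound under a reward gap).**

1. *Controlled sensing.* Under A2, A3, A5 and A6, properties (2) and (3) hold. Moreover, $\pi\le_r\tilde\pi$ implies $\mu^*(\pi)\le\mu^*(\tilde\pi)$.
2. *General POMDP.* The same conclusions hold with action-dependent transitions under A1–A6.

**Corollary 3.3 (Mixing threshold).** Consider controlled sensing under A2, A3 and A5. Let $r_u=r_0+ug-c_u\mathbf 1$, where $g$ is increasing and $r_0\in\mathbb R^X$ and $c_u\in\mathbb R$ are arbitrary. Let $\lambda\ge0$ be such that $\lambda g-Pg$ is increasing. If
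$$\rho\lambda\le 1/U,$$
then the conclusions of Theorem 3.2 hold.

For strictly increasing $g$, the least admissible $\lambda$ is $\max_i\frac{(Pg)_{i+1}-(Pg)_i}{g_{i+1}-g_i}$. Thus a chain with $\lambda\le1/U$ is covered at every discount factor. The next theorem treats chains at the opposite extreme.

**Theorem 3.4 (Two sensors and a slow chain).** Consider controlled sensing with $U=2$ under A3. Suppose that the entries of $d=r_2-r_1$ change sign at most once. Put $R(\pi)=(d'\pi)^+$ and $G=S_2R-S_1R$.

1. Let $P=I$. Under A5 we have $G\ge0$ and, for every $\rho\in[0,1)$,
$$Q(\pi,2)-Q(\pi,1)\ge d'\pi+\rho G(\pi).$$
Hence (2) and (3) hold. Conversely, if (2) holds for all such $d$ and all $\rho$, then A5 holds.
2. Assume A5 and that $B(1)$ has distinct rows. There are $C,\varepsilon_1>0$, depending only on the two sensors, with the following property. If $0<\varepsilon\le\varepsilon_1$ and $\min_iP_{ii}\ge1-\varepsilon$, then for every $\rho\in[0,1)$,
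$$Q(\pi,2)-Q(\pi,1)\ge d'\pi+\rho\Big(G(\pi)-C\|d\|_\infty\sqrt\varepsilon\,\log\frac1\varepsilon\Big).$$
3. Assume in addition that A5 is strict, that $B(1)$ is positive, and that $d$ has no zero entry. There is $\varepsilon_0>0$, depending only on $d$ and the sensors, such that (3) holds for every $\rho\in[0,1)$ and every $P$ with $\min_iP_{ii}\ge1-\varepsilon_0$.

In Statements 2 and 3, $P$ need not be TP2. All proofs are in Section 4.

### Discussion

**1. Assumptions.** A1–A3 are standard [11]. A4 is the property that copositive dominance is designed to provide [6, 8].

A6 is a finite system of linear inequalities in $(\ell,h)$, and it does not involve the sensors. Suppose that every $r_{u+1}-r_u$ is strictly increasing. Then A6 holds when $\rho$ is small enough. It also holds for every $\rho$ when the $P(u)$ are close enough to rank one. In both cases, take $h=-\ell$ to be a large multiple of $(1,\dots,X)'$.

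**2. Lehmann precision and single crossing.** The condition in [6] is that $F_i(s\mid u)-F_i(t\mid u+1)$ never passes from positive to negative as $i$ increases. When imposed for all real $s,t$, it implies A5. Indeed, if $\psi_i^{u+1}(p)>\psi_i^u(p)$, choose $\tilde p\in(p,1)$ with $\psi_i^u(\tilde p)<\psi_i^{u+1}(p)$. Thresholds with $F_i(s\mid u)=\tilde p$ and $F_i(t\mid u+1)=p$ then violate the condition. So for continuous observations A5 asks no more than [6] does.

For finite alphabets, [6] tests only integer thresholds and adds a boundary condition. This is too weak even for two states. The pair
$$B(1)=\begin{bmatrix}.9&0&.1\\ .1&0&.9\end{bmatrix},\qquad B(2)=\begin{bmatrix}.5&.5&0\\0&.5&.5\end{bmatrix}$$
passes both tests, but $\psi_1^1(.9)=.1<.4=\psi_1^2(.9)$. By Theorem 3.4(1), property (2) fails for some rewards and discount factor.

**3. Blackwell dominance versus Lehmann precision.** Describe two binary sensors by $p_i=B_{i2}(1)$ and $q_i=B_{i2}(2)$, both increasing with values in $(0,1)$. A5 says that
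$$\frac{q_{i+1}}{q_i}\ge\frac{p_{i+1}}{p_i},\qquad \frac{1-q_{i+1}}{1-q_i}\le\frac{1-p_{i+1}}{1-p_i},$$
and it is strict when these inequalities are. Blackwell dominance forces $p$ to be an affine function of $q$.

For example, $p=(.4,.45,.6)$ and $q=(.1,.5,.9)$ are strictly Lehmann ordered and are not Blackwell ordered. Let $r_2-r_1=g-c\mathbf 1$ with $g=(-1,0,1)'$ and $0<c<1$. The TP2 matrix
$$P=\begin{bmatrix}1/2&1/2&0\\1/4&1/2&1/4\\0&1/2&1/2\end{bmatrix}$$
has $Pg=g/2$, so Corollary 3.3 gives (3) for every $\rho$. Theorem 3.4 gives (3) for every $\rho$ and every $P$ near $I$.

**4. Limits of the results.** The following theorem explains the restrictions above.

**Theorem 3.5.** In each of the following cases there is a controlled sensing POMDP satisfying A2, A3 and A5 for which (3) fails.

1. $X=3$, $U=2$, $P=I$, and all hypotheses of Statement 1 of the main theorem of [6] hold.
2. $U\ge2$, $\rho\in(0,1)$ and $\lambda\in(0,1]$ are any numbers with $\rho\lambda>1/U$. Here $X=10$ and $r_u=(u-1)g$, with $g$ and $\lambda g-Pg$ increasing.
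3. $X=4$, $U=3$, $P=I$, and both $r_2-r_1$ and $r_3-r_2$ are increasing.

In each example, at some belief, action 1 is the only optimal action and is not myopically optimal. So the failures do not depend on how ties are broken.

## 4. Proofs of the Main Results

Every convex Lipschitz function of the belief becomes MLR increasing after a linear function is added, and linear functions do not distinguish between sensors. Hence convexity and monotonicity alone cannot take us beyond Blackwell dominance. We use a second-order property instead: weight on low states and weight on high states are substitutes. Bayesian updating preserves this property. Maximization over actions also preserves it when the actions are ordered along the MLR order, and A6 supplies that ordering.

### 4.1 Notation and Definitions

Write $a\circ f$ for the coordinatewise product. Let $a_{\le j}$ and $a_{>j}$ be the vectors obtained from $a$ by setting the other coordinates to zero.

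We use the following standard facts; see [11].

- **(F1)** If $f$ is an increasing vector, then $f'\pi$ is MLR increasing on $\Pi$.
- **(F2)** If $P$ is stochastic and TP2, then $P'$ preserves $\le_r$, and $P$ maps increasing vectors to increasing vectors. Products of TP2 matrices are TP2.
- **(F3)** If $B(u)$ is TP2 and $W$ is continuous and MLR increasing on $\Pi$, then so is $S_uW$.

Fact F3 holds because the posterior is MLR increasing in both the prior and the observation, while the law of the observation increases stochastically with the prior.

**Definition 4.1.** Let $\mathcal C$ be the set of continuous, convex, positively homogeneous functions $W$ on $\mathbb R^X_+$ such that
$$W(a+sa_{\le j}+ta_{>k})+W(a)\le W(a+sa_{\le j})+W(a+ta_{>k})\tag{4}$$
for all $a\in\mathbb R_+^X$, $s,t\ge0$ and $1\le j\le k<X$.

The set $\mathcal C$ is a convex cone that contains the linear functions. It is closed under uniform convergence on $\Pi$, and under $W\mapsto W(\xi\circ\cdot)$ for $\xi\ge0$.

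Each $W\in\mathcal C$ is a uniform limit on $\Pi$ of members of $\mathcal C$ that are smooth on the open orthant. To obtain them, average $W(\xi\circ\cdot)$ against a smooth density of $\xi$ supported near $\mathbf 1$.

Let $W$ be continuous, convex, homogeneous and smooth on the open orthant, with Hessian $H$. Then (4) is equivalent to
$$(a\circ f)'H(a)(a\circ\varphi)\ge0\quad\text{for all }a>0\text{ and all increasing }f,\varphi.\tag{5}$$
Indeed, (4) says that $a_{\le j}'H(a)a_{>k}\le0$ for all $a>0$ and $j\le k$. Homogeneity gives $H(a)a=0$, so this is the same as $a_{>j}'H(a)a_{>k}\ge0$, which is symmetric in $j$ and $k$. Finally, an increasing vector is a constant plus a nonnegative combination of the vectors $\mathbf 1_{>j}$.

### 4.2 Three Key Results

**Theorem 4.2 (Invariance).**

1. If $W\in\mathcal C$, then $S_uW\in\mathcal C$.
2. If $W\in\mathcal C$ and $P$ is stochastic and TP2, then $W(P'\cdot)\in\mathcal C$.
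3. Let $W_1,\dots,W_U\in\mathcal C$. Suppose that for all $u<v$ and all positive $a\le_r b$,
$$W_v(a)\ge W_u(a)\ \Longrightarrow\ W_v(b)\ge W_u(b).\tag{6}$$
Then $\max_uW_u\in\mathcal C$.

*Proof.* Statement 1 holds because each $B_y(u)$ is a nonnegative diagonal matrix. Continuity of $S_uW$ follows from dominated convergence.

For Statement 2 we may assume that $W$ is smooth. We may also assume that $P$ is positive: replace it by $PK_n$, where $K_n\to I$ is the row-normalized TP2 matrix $(e^{-n(i-j)^2})$. For $a>0$ put $b=P'a$. Then
$$P'(a\circ f)=b\circ\hat f,\qquad \hat f_j=\frac{\sum_i a_iP_{ij}f_i}{\sum_i a_iP_{ij}}.$$
The weights $(a_iP_{ij})_i$ are MLR increasing in $j$, so $\hat f$ is increasing whenever $f$ is. The left side of (5) for $W(P'\cdot)$ equals $(b\circ\hat f)'H(b)(b\circ\hat\varphi)$, which is nonnegative.

For Statement 3 it suffices, by continuity, to check (4) for $a>0$. Fix $s_0,t_0\ge0$ and define
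$$q_u(s,t)=W_u(a+ss_0a_{\le j}+tt_0a_{>k}),\qquad (s,t)\in[0,1]^2.$$
Each $q_u$ is submodular by (4). Its argument rises in the MLR order with $t$ and falls with $s$. With $q=\max_uq_u$, we must show that
$$q(1,1)+q(0,0)\le q(1,0)+q(0,1).$$
This is immediate if one index is maximal at both $(0,0)$ and $(1,1)$. Otherwise let $u$ be maximal at $(0,0)$ and $v$ at $(1,1)$. Then $D=q_v-q_u$ satisfies $D(0,0)<0<D(1,1)$.

Suppose $v>u$. By (6), $D(1,0)<0$, so $D(1,t)=0$ for some $t$. By (6) again, $D(0,t)\ge0$. Therefore
$$q_v(1,1)-q_v(0,1)\le q_v(1,t)-q_v(0,t)\le q_u(1,t)-q_u(0,t)\le q_u(1,0)-q_u(0,0).$$

Suppose $v<u$. Now (6) applies to $-D$ and gives $D(1,0)>0$. So $D(s,0)=0$ for some $s$, and then $D(s,1)\le0$. Therefore
$$q_v(1,1)-q_v(1,0)\le q_v(s,1)-q_v(s,0)\le q_u(s,1)-q_u(s,0)\le q_u(0,1)-q_u(0,0).$$
Each display gives the required inequality. ∎

**Theorem 4.3 (One-step comparison).** If $B(1)$ and $B(2)$ are TP2, $B(2)\ge_LB(1)$ and $W\in\mathcal C$, then $S_2W\ge S_1W$.

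*Proof.* By approximation we may assume that $W$ is smooth on the open orthant and that the prior $\pi$ is positive.

*Step 1: smooth curves.* Let $\psi_i^2\le\psi_i^1$ be polynomials that fix $0$ and $1$, are convex on $[0,1]$, and have positive derivative there. For $\tau\in[1,2]$ put $\psi_i^\tau=(2-\tau)\psi_i^1+(\tau-1)\psi_i^2$. Define distribution functions on $[0,1]$ by
$$F_1(s,\tau)=s,\qquad F_{i+1}(s,\tau)=\psi_i^\tau(F_i(s,\tau)).$$
With $a=\pi\circ\partial_sF>0$, the value of this sensor is $J(\tau)=\int_0^1W(a)\,ds$.

Set $f_i=-\partial_\tau F_i/\partial_sF_i$ and $\varphi_i=\partial_s\log\partial_sF_i$. The chain rule gives
$$f_{i+1}-f_i=\frac{(\psi_i^1-\psi_i^2)(F_i)}{\partial_sF_{i+1}}\ge0,\qquad \varphi_{i+1}-\varphi_i=\frac{(\psi_i^\tau)''(F_i)}{(\psi_i^\tau)'(F_i)}\,\partial_sF_i\ge0.$$
Also $\partial_\tau a=-\partial_s(a\circ f)$ and $\partial_sa=a\circ\varphi$, and $f$ vanishes at $s=0$ and $s=1$. Integration by parts and (5) give
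$$\frac{dJ}{d\tau}=\int_0^1(a\circ f)'H(a)(a\circ\varphi)\,ds\ge0.$$
Hence $J(2)\ge J(1)$.

*Step 2: approximation.* Fix either of the given sensors and drop its index. Define
$$\psi_{i,n}(p)=\frac pn+\Big(1-\frac1n\Big)\sum_{m=0}^n\psi_i\Big(\frac mn\Big)\binom nm p^m(1-p)^{n-m}.$$
By the usual properties of Bernstein polynomials, these functions meet the requirements of Step 1, including the ordering between the two sensors. They converge to $\psi_i$ locally uniformly on $[0,1)$. Let $F^n$ be the vector of distribution functions built from them as in Step 1. It remains to show that the value of this sensor tends to $SW(\pi)$.

Reparametrize the curves $F^n$ and $F$ in $[0,1]^X$ by their coordinate sum $s\in[0,X]$. Their coordinates are then 1-Lipschitz. By homogeneity,
$$SW(\pi)=\int_0^XW(\pi\circ\dot F(s))\,ds,$$
and likewise for $F^n$. The tangent $\dot F(s)$ is a normalized column of the observation kernel, so it is MLR increasing in $s$. Hence each tail sum $\sum_{i\ge k}F_i(s)$ is convex in $s$. The same holds for $F^n$.

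Let $\Gamma$ be the set of $p\in[0,1]^X$ such that, for each $i<X$, either $p_i<1$ and $p_{i+1}=\psi_i(p_i)$, or $p_i=1$ and $p_{i+1}\ge\psi_i(1-)$. It contains $F(s)$ and every limit point of $F^n(s)$.

Distinct points of $\Gamma$ have distinct coordinate sums. To see this, let $p,q\in\Gamma$ first differ at coordinate $i$, with $p_i<q_i$. Then $p_m<1$ for all $m\ge i$, and by induction $p_{m+1}=\psi_m(p_m)\le q_{m+1}$.

It follows that $F^n(s)\to F(s)$ for every $s$. Convexity of the tail sums gives $\dot F^n\to\dot F$ almost everywhere, and bounded convergence completes the proof. ∎

The third result concerns the value of learning the current state,
$$\Phi(a)=v'a-V(a),\qquad v_i=V(e_i).$$

**Theorem 4.4 (Stability, uniformly in the discount factor).** Consider controlled sensing with $|r(i,u)-r(i,\tilde u)|\le1$ for all $i,u,\tilde u$. Suppose that
$$\beta=\max_{u,\ i\ne j}\ \sum_y\sqrt{B_{iy}(u)B_{jy}(u)}<1.$$
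Let $\Phi^0$ be the function $\Phi$ of the same problem with $P$ replaced by $I$. If $0<\varepsilon\le\varepsilon_1=\big(\frac{1-\beta}{48X}\big)^2$ and $\min_iP_{ii}\ge1-\varepsilon$, then
$$|S_u\Phi(P'\pi)-S_u\Phi^0(\pi)|\le C_0\sqrt\varepsilon\,\log(1/\varepsilon)\quad\text{for all }u\text{ and all }\pi\in\Pi,$$
where $C_0$ depends only on $X$ and $\beta$.

*Proof. Step 1: supergradients.* The function $\Phi$ is concave, homogeneous and nonnegative. It is therefore superadditive, and so increasing in each coordinate.

Run the optimal policy with its filter initialized at $\pi$. For $\pi_j>0$, let $\alpha_j(\pi)$ be its expected discounted reward when the initial state is $j$. Then $\sum_ja_j\alpha_j(\pi)\le V(a)$ for every $a\ge0$ supported in the support of $\pi$, with equality at $a=\pi$. Hence the numbers $\gamma_j(\pi)=v_j-\alpha_j(\pi)$ are nonnegative and form a supergradient of $\Phi$ on that face, and $\Phi(\pi)=\sum_j\pi_j\gamma_j(\pi)$. Put
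$$L=\sup_{\pi,\ j:\,\pi_j>0}\sqrt{\pi_j}\,\gamma_j(\pi).$$
This is finite because $\rho<1$.

If $|a|+t\le M$, the concave function $s\mapsto\Phi(a+se_j)$ has slope at most $L\sqrt{M/s}$ almost everywhere on $(0,t)$. Integrating, one coordinate at a time, from the coordinatewise minimum of $a$ and $b$ gives
$$|\Phi(a)-\Phi(b)|\le2L\sqrt{\max(|a|,|b|)}\,\sum_j\sqrt{|a_j-b_j|}.\tag{7}$$

Let $Z_j(\pi)=\sum_{i\ne j}\sqrt{\pi_i/\pi_j}$, and note that $\pi_j^{-1/2}\le1+Z_j$. Applying (7) to $\pi$ and $\pi_je_j$ gives $\gamma_j\le\Phi(\pi)/\pi_j\le2LZ_j/\sqrt{\pi_j}$. Together with the definition of $L$, this yields
$$\gamma_j(\pi)\le L\min(1,2Z_j)(1+Z_j)\le3LZ_j(\pi).\tag{8}$$

*Step 2: a bound on $L$.* Let $x_k$ be the state and $\pi^k$ the belief at time $k$, and put $\zeta_k=Z_{x_k}(\pi^k)$. Condition on the history up to time $k$, with $x_k=j$ and $\pi^k=\pi$, and let $p=P'\pi$. Bayes' formula and the definition of $\beta$ give
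$$\mathbb E\,\zeta_{k+1}\le\beta\sum_{m:\,P_{jm}>0}P_{jm}Z_m(p).$$
We have $p_m\ge\pi_jP_{jm}$ and $p_i\le\pi_i+\varepsilon$. So the term $m=j$ is at most $Z_j(\pi)+X\sqrt{\varepsilon/\pi_j}$. Since $Z_m(p)\le\sqrt{X/p_m}$, the other terms sum to at most
$$\sqrt{X/\pi_j}\,\sum_{m\ne j}\sqrt{P_{jm}}\le X\sqrt{\varepsilon/\pi_j}.$$
With $\theta=(1+\beta)/2$, the conditional expectation therefore satisfies
$$\mathbb E\,\zeta_{k+1}\le\beta\zeta_k+2X\sqrt\varepsilon\,(1+\zeta_k)\le\theta\zeta_k+\frac{1-\theta}{12}.$$
Choose $n=n(X,\beta)$ with $\theta^n\sqrt X\le1/12$. Starting from $x_0=j$ and $\pi^0=\pi$, we obtain $\mathbb E\,\zeta_n\le1/(6\sqrt{\pi_j})$.

Convexity of $V$ gives $v_j\le\max_ur(j,u)+\rho(Pv)_j$. Subtracting the one-step recursion for $\alpha_j(\pi)$ yields $\gamma_j(\pi)\le1+\mathbb E\,\gamma_{x_1}(\pi^1)$. Iterating and using (8),
$$\gamma_j(\pi)\le n+3L\,\mathbb E\,\zeta_n\le n+\frac{L}{2\sqrt{\pi_j}}.$$
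Thus $L\le n+L/2$, that is, $L\le2n$. This bound also covers $P=I$.

*Step 3: comparison with the static problem.* Each coordinate of $P'\pi-\pi$ has absolute value at most $\varepsilon$. By (7) and the Cauchy–Schwarz inequality in $y$,
$$|S_u\Phi(P'\pi)-S_u\Phi(\pi)|\le2\sqrt2\,LX\sqrt\varepsilon\le\xi:=6nX\sqrt\varepsilon.\tag{9}$$
With $w=v-\rho Pv$, equation (1) becomes
$$\Phi(\pi)=\min_u\big[(w-r_u)'\pi+\rho S_u\Phi(P'\pi)\big].$$
Since $\Phi(e_j)=S_u\Phi(e_j)=0$, evaluation at $e_j$ and (9) give $|w_j-\max_ur(j,u)|\le\xi$. In the static problem, $w_j=\max_ur(j,u)$ exactly. Therefore $\Delta=|\Phi-\Phi^0|$ satisfies
$$\Delta\le2\xi+\max_uS_u\Delta\quad\text{on }\Pi.$$

Let $\Psi(\pi)=\sum_{i\ne j}\sqrt{\pi_i\pi_j}$, summed over ordered pairs. Then $\Psi\le X$ and $S_u\Psi\le\beta\Psi$. By (8), both $\Phi$ and $\Phi^0$ lie between $0$ and $6n\Psi$, and hence so does $\Delta$. Induction on $m$ gives
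$$\Delta\le2m\xi+6n\beta^m\Psi.$$
Take $m=\lceil\log(1/\varepsilon)/(1-\beta)\rceil$, so that $\beta^m\le\varepsilon$, and combine this bound with (9). ∎

### 4.3 Proof of Theorem 3.2 and Corollary 3.3

We identify the vectors $\ell$ and $h$ with the linear functions they define. Start value iteration at $V_0=\ell$. We show by induction that
$$V_k\in\mathcal C,\qquad V_k-\ell\ \text{ and }\ h-V_k\ \text{ are MLR increasing on }\Pi.\tag{10}$$

Adding the first two vectors in A6 shows that $(I-\rho P(1))(h-\ell)$ is increasing. By F2 and the Neumann series, $h-\ell$ is increasing. So (10) holds for $k=0$.

Assume (10) for $k$. The next action values have two representations:
$$Q_{k+1}(\pi,u)=(r_u+\rho P(u)\ell)'\pi+\rho\,S_u(V_k-\ell)(P'(u)\pi),$$
$$Q_{k+1}(\pi,u)=(r_u+\rho P(u)h)'\pi-\rho\,S_u(h-V_k)(P'(u)\pi).$$
By F2 and F3, the two expressions beginning with $S_u$ are MLR increasing in $\pi$. The first two conditions in A6 then show that $Q_{k+1}(\cdot,u)-\ell$ and $h-Q_{k+1}(\cdot,u)$ are MLR increasing. Both properties pass to the maximum $V_{k+1}$.

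Now use the first representation for $u+1$ and the second for $u$. The third condition in A6 shows that
$$Q_{k+1}(\cdot,u+1)-Q_{k+1}(\cdot,u)\ \text{ is MLR increasing on }\Pi.\tag{11}$$
Each $Q_{k+1}(\cdot,u)$ belongs to $\mathcal C$ by Statements 1 and 2 of Theorem 4.2. Property (11) implies (6), so $V_{k+1}\in\mathcal C$. This completes the induction.

Letting $k\to\infty$, we find that $V\in\mathcal C$ and that (11) holds for $Q$. The latter fact makes the largest maximizer $\mu^*$ MLR increasing.

*Statement 1.* Theorem 4.3 gives $S_{u+1}V(P'\pi)\ge S_uV(P'\pi)$, which yields (2).

*Statement 2.* Under A1–A3, value iteration from zero and F1–F3 show that $V$ is MLR increasing. So is $S_{u+1}V$. By A4 and then Theorem 4.3,
$$S_{u+1}V(P'(u+1)\pi)\ge S_{u+1}V(P'(u)\pi)\ge S_uV(P'(u)\pi).$$
This yields (2). ∎

For Corollary 3.3, put $m=(U-1)/(1-\rho\lambda)$, $\ell=(I-\rho P)^{-1}r_1$ and $h=\ell+mg$. Up to constant vectors, the three vectors in A6 are
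$$(u-1)g,\qquad (U-u)g+m\rho(\lambda g-Pg),\qquad (1-m\rho\lambda)g+m\rho(\lambda g-Pg).$$
They are increasing, because $m\rho\lambda\le1$ is equivalent to $\rho\lambda\le1/U$. ∎

### 4.4 Proof of Theorem 3.4

We may take $r_1=0$ and $r_2=d$. If $d$ does not change sign, then $R$ is linear and $G=0$.

Otherwise, replacing $d$ by $-d$ changes $R$ by a linear function and leaves $G$ unchanged. In statements about $G$ we may therefore assume that $d_i\le0$ for $i\le k$ and $d_i\ge0$ for $i>k$, where $1\le k<X$. For $a>0$ and a positive increasing vector $f$, we have $d'(a\circ f)\ge f_k\,d'a$. So the functions $0$ and $d'a$ satisfy (6), and $R\in\mathcal C$. Under A5, Theorem 4.3 gives $G\ge0$.

*Statement 1.* Start value iteration at $V_0=0$, and suppose that $S_2V_n\ge S_1V_n$. Then
$$R+\rho S_1V_n\le V_{n+1}\le R+\rho S_2V_n.$$
Apply $S_2$ to the left inequality and $S_1$ to the right one. Diagonal matrices commute, so $S_1S_2=S_2S_1$. Hence
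$$S_2V_{n+1}-S_1V_{n+1}\ge G\ge0.$$
By induction and passage to the limit, $S_2V-S_1V\ge G$, which gives the stated inequality.

Conversely, $V\to R$ uniformly as $\rho\downarrow0$, so (2) forces $G\ge0$. Choose $d$ and $\pi$ with $d\circ\pi=e_{i+1}-ce_i$, where $c\ge0$. Then
$$S_uR(\pi)=1-c+\sup_{0\le p<1}\big(cp-\psi_i^u(p)\big).$$
Thus $G\ge0$ orders the convex conjugates of $\psi_i^1$ and $\psi_i^2$ at every nonnegative slope. Both functions are convex, increasing and continuous on $[0,1)$, so $\psi_i^2\le\psi_i^1$.

*Statement 2.* No $\psi_i^1$ is the identity, so by A5 no $\psi_i^2$ is the identity. The rows of $B(2)$ are stochastically ordered and are therefore distinct too. Hence $\beta<1$.

The case $d=0$ is trivial, so scale to $\|d\|_\infty=1$. We have
$$Q(\pi,2)-Q(\pi,1)=d'\pi+\rho\,(S_1\Phi-S_2\Phi)(P'\pi).$$
The proof of Statement 1 gives $S_1\Phi^0-S_2\Phi^0\ge G$. Theorem 4.4 now gives the claim with $C=2C_0$.

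*Statement 3.* We first show that $G(\pi)>0$ whenever $d'\pi=0$. Put $z=d\circ\pi$. Its entries sum to zero, are nonpositive up to $k$, are nonnegative after $k$, and are not all zero.

By A3, the ratio $\sum_iz_iB_{iy}(1)/B_{ky}(1)$ is increasing in $y$. Hence
$$S_1R(\pi)=\max_t\big(-z'F(t\mid1)\big).$$
Also $S_2R(\pi)\ge-z'F(t\mid2)$ for every $t$.

Since $B(1)$ is positive, $F(t\mid1)$ is either $0$, or $\mathbf 1$, or a point of $(0,1)^X$. In the last case its coordinates strictly decrease, because each $\psi_i^1$ is convex and is not the identity. Then $-z'F(t\mid1)>0$. So the maximum is attained at a point $p\in(0,1)^X$.

Choose a point $q=F(t\mid2)$ with $q_k=p_k$. Strict precision gives
$$q_i\le p_i\ \Longrightarrow\ q_{i+1}\le\psi_i^2(p_i)<\psi_i^1(p_i)=p_{i+1}.$$
It follows that $q_i<p_i$ for $i>k$ and $q_i>p_i$ for $i<k$. Therefore $G(\pi)\ge z'(p-q)>0$.

By compactness, $d'\pi+G(\pi)$ has a positive lower bound on $\{\pi\in\Pi:d'\pi\ge0\}$. Choose $\varepsilon_0\le\varepsilon_1$ so that $C\|d\|_\infty\sqrt{\varepsilon_0}\log(1/\varepsilon_0)$ is below this bound. On that set $d'\pi\ge\rho\,d'\pi$, so Statement 2 gives $Q(\pi,2)\ge Q(\pi,1)$. This is (3). ∎

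### 4.5 Proof of Theorem 3.5

*Statement 1.* Take binary sensors whose second columns are
$$p=(\tfrac12,\tfrac12,\tfrac34)'\ \text{ for sensor 1},\qquad q=(\tfrac14,\tfrac12,\tfrac34)'\ \text{ for sensor 2}.$$
Both are TP2. Sensor 1 does not distinguish states 1 and 2, and the two sensors agree on states 2 and 3. So A5 holds. The single crossing and boundary conditions of [6] hold because $q-p=(-\tfrac14,0,0)'$.

Let $r_1=0$ and $r_2=z=(1,-2,1)'$, and let $\bar\pi$ be the uniform belief. Then $z'\bar\pi=0$, and $z'\pi=0$ at both posteriors of sensor 2. Under sensor 1, the expectation of $(z'\pi)^+$ at the posterior is $1/12$. Since
$$(z'\pi)^+\le V(\pi)\le(z'\pi)^++\frac\rho{1-\rho},$$
we get $Q(\bar\pi,1)>Q(\bar\pi,2)$ for $0<\rho<1/13$. By continuity this persists at nearby beliefs with $z'\pi>0$, where the myopic action is 2.

*Statement 2.* Put $\kappa=(U-1)\rho\lambda/(1-\rho\lambda)$, so that $\kappa>1$. Choose $\eta\in(0,\tfrac12)$ with $c=\kappa(1-2\eta)-1>0$. Let $\delta>0$ be small, and put $b_\pm=(1\pm\eta\delta)/2$. Action 1 uses the first sensor below, and all other actions use the second.

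| States | Row of $B(1)$ | Row of $B(u)$, $u\ge2$ |
|---|---|---|
| 1, 2, 3 | $(\frac12,\frac12,0,0)$ | $(\frac12+\delta,\frac12-\delta,0,0)$ |
| 4 | $(\frac12,\frac12,0,0)$ | $(\frac12,\frac12,0,0)$ |
| 5, 6, 7 | $(2\eta b_-,2\eta b_+,1-2\eta,0)$ | $(2\eta b_-,2\eta b_+,1-2\eta,0)$ |
| 8, 9, 10 | $(\eta b_-,\eta b_+,1-\eta,0)$ | $(\eta b_-,\eta b_+,1-2\eta,\eta)$ |

The rows of each sensor are MLR increasing, so A3 holds. For A5 only three adjacent pairs of states matter. On $(3,4)$ the first sensor is uninformative. On $(4,5)$ the sensors agree. On $(7,8)$ the first sensor merges two symbols of the second.

The chain moves deterministically by
$$1\to3,\qquad 2\to4,\qquad 3\to5,\qquad 4\to5,\qquad 9\to8,\qquad 10\to9.$$
From states 5 and 6 it moves to $(6,7)$ with probabilities $(\frac{1+\lambda}2,\frac{1-\lambda}2)$. From states 7 and 8 it does so with the probabilities reversed. The rows of $P$ are MLR increasing, so A2 holds.

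For parameters $s\ge2c$ and $t\ge0$, set
$$(g_3,\dots,g_9)=\Big(-\frac{1+2c}\lambda,\,-\frac1\lambda,\,-1,\,-1,\,1,\,1,\,\frac1\lambda\Big),$$
$$g_1=\frac{g_3-s}\lambda,\qquad g_2=\frac{g_4-s}\lambda,\qquad g_{10}=\frac{g_9+t}\lambda.$$
Then $g$ is increasing, and so is $\lambda g-Pg=(-s,-s,-2c,0,\dots,0,t)'$.

Observations are uninformative on the closed class $\{6,7\}$. Hence
$$V(xe_5+we_8)=\frac{U-1}{1-\rho\lambda}\,(w-x)^+.$$
Next consider $a$ supported on $\{3,4,9\}$, and write $x=a_3+a_4$ and $w=a_9$. Let $O$ be the relatively open cone where $w<x$ and $(1-2\eta)x<(1-\eta)w$. On $O$,
$$\lambda Q(a,1)=\kappa\big[(1-\eta)w-(1-2\eta)x\big],$$
$$\lambda Q(a,u)=(u-1)(w-x-2ca_3)+\kappa\eta w\qquad(u\ge2).$$
Action 2 is the best of the actions $u\ge2$ there, and $\lambda[Q(a,2)-Q(a,1)]=c(a_4-a_3-a_9)$. So on $O$, the value $V$ is a linear function plus
$$\frac c\lambda\,(a_4-a_3-a_9)^+.$$
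The cone $O$ contains the point $a^*$ with $(a_3,a_4,a_9)=(\frac\eta2,1+\frac\eta2,1)$.

Start from the unnormalized belief $\nu=\frac\eta2e_1+(1+\frac\eta2)e_2+\frac1\eta e_{10}$. For either sensor, the vectors $B_y(u)P'\nu$ with $y=1,2$ sum to $a^*$, and they lie in $O$ when $\delta$ is small. At these two vectors, $a_4-a_3-a_9$ equals $\pm\eta\delta/2$ for $u=1$ and equals $0$ for $u\ge2$. Symbols 3 and 4 reveal state 9, and together they contribute equally under both sensors. Hence
$$Q(\nu,1)-Q(\nu,u)=\frac{\rho c\eta\delta}{2\lambda}-(u-1)g'\nu\qquad(u\ge2).$$
As $s$ and $t$ vary, $g'\nu$ takes every real value. Choose them so that $0<(U-1)g'\nu<\rho c\eta\delta/(2\lambda)$. At the belief $\nu/|\nu|$, the only myopic action is $U$ and the only optimal action is 1.

*Statement 3.* Add a lowest state 0 to the model of Statement 1. In that state, sensors 1 and 2 both emit a new lowest symbol. Let sensor 3 reveal the state. Then A2, A3 and A5 hold. With $\kappa=\rho/(1-\rho)$, take
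$$r_1=0,\qquad r_2=(-21,-3,12,12)',\qquad r_3=r_2+(-1,-2\kappa,-2\kappa,\rho)'.$$
Both reward differences are increasing for $\rho\le1/3$.

Put $W(\pi)=V(\pi)-r_2'\pi/(1-\rho)$. This function is nonnegative and stays bounded as $\rho\downarrow0$. Its values at $e_1,e_2,e_3$ are $3/(1-\rho)$, $0$ and $\kappa$. For beliefs on $\{1,2,3\}$, with $z=(1,-2,1)'$, equation (1) therefore becomes
$$W=\max\{-r_2'\pi+\rho S_1W,\ \ \rho S_2W,\ \ \kappa z'\pi\}.$$

Start from the uniform belief $\bar\pi$ on $\{1,2,3\}$. After at most two readings of sensors 1 and 2 we have $\pi_1/\pi_2\le9/4$, so $r_2'\pi>0$. Thus $W=O(\rho)$ after two readings. After one reading of sensor 2 we also have $z'\pi=0$, so $W=O(\rho^2)$ there. Hence $S_2W(\bar\pi)=O(\rho^2)$. On the other hand, $W\ge\kappa(z'\pi)^+$ gives $S_1W(\bar\pi)\ge\kappa/12$.

Let $\pi$ be uniform on all four states, so that $r_2'\pi=0$. For small $\rho>0$,
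$$Q(\pi,1)-Q(\pi,2)=\tfrac34\rho\,(S_1W-S_2W)(\bar\pi)>0,$$
$$Q(\pi,3)=-\tfrac14+O(\rho)<0\le Q(\pi,1).$$
Action 1 remains the only optimal action at nearby beliefs with $r_2'\pi>0$, where it is not myopically optimal. ∎
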